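# Nearest neighbor estimation of residual and local variance from dependent data: strong consistency without mixing rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimator of the residual variance based on first and second nearest neighbors, and the partitioning estimator of the local variance that Ferrario and Walk derived from it. The observations are stationary and ergodic, the response $Y$ is square integrable, and distance ties have probability zero. The residual variance estimator is shown to be strongly consistent whenever observations remote in time carry no information on the mean of $Y$ beyond that in $X$. This covers every absolutely regular sequence, with no condition on the mixing rate, and every ergodic design with independent noise. For absolutely regular sequences and shrinking partitions with $o(n)$ cells in each ball, the local variance estimator converges almost surely in measure, and in $L_1$ if $Y$ is bounded. Counterexamples with $|Y|=1$ show that neither $\rho$-mixing nor independence of each error from the past makes the residual variance estimator consistent.

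*Key words:* residual variance, local variance, nearest neighbors, partitioning estimation, ergodic sequences, absolute regularity, strong consistency.

*AMS Subject classification:* 62G05, 62G20, 62M10.

## 1 Introduction

Consider a random vector $X$ in $\mathbb R^d$ with distribution $\mu$ and a real response $Y$ with $\mathbf E\{Y^2\}<\infty$. The best mean square prediction of $Y$ from $X$ is given by the regression function $m(x)=\mathbf E\{Y|X=x\}$. Its error

$$V:=\mathbf E\{(Y-m(X))^2\}\tag{1}$$

is the residual variance, and is the $\mu$-average of the local variance

$$\sigma^2(x):=\mathbf E\{(Y-m(X))^2|X=x\}.\tag{2}$$

We want to estimate both from a stretch

$$(X_1,Y_1),\dots,(X_n,Y_n)\tag{3}$$

of a stationary ergodic sequence $((X_i,Y_i))_{i\in\mathbb Z}$ whose terms are distributed as $(X,Y)$.

Evans [6] and Evans and Jones [7] introduced an estimator $V_n$ of $V$ that uses first and second nearest neighbors and has no tuning parameter. Liitiäinen et al. [13, 14] analyzed its mean square error. Ferrario and Walk [9] proved $V_n\to V$ a.s. for bounded $Y$. For square integrable $Y$ they proved this for the arithmetic means of $(V_n)$, and left the case of $(V_n)$ itself open. They also introduced a partitioning version $\sigma_n^2$ and proved its strong $L_1$-consistency for bounded $Y$, with about $n^\rho$ cells in each ball, $\rho<1/2$. Related nearest neighbor statistics are treated by Devroye et al. [4] (strong universal consistency), Devroye et al. [5] (asymptotic normality) and Deb et al. [3] (general graphs and kernels). All these results concern independent observations.

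For time series, estimators of the local variance have been analyzed under smoothness assumptions together with a rate of mixing; see Härdle and Tsybakov [11] and Fan and Yao [8]. Almost sure results under absolute regularity without a rate are known for other problems (Nobel and Dembo [17], Marton and Shields [15]). Under ergodicity alone no regression estimator is universally consistent (Nobel [16]).

In this paper we remove the independence assumption from the consistency theorems of [9], keeping the estimators unchanged. We assume no density, no smoothness and no mixing rate. Put

$$\mathcal G_g:=\sigma\big(X_0;\ (X_i,Y_i),\ |i|>g\big),\qquad \mathcal G:=\bigcap_{g\ge1}\mathcal G_g,\tag{4}$$

and

$$\Delta:=\mathbf E\big\{(\mathbf E\{Y_0|\mathcal G\}-m(X_0))^2\big\}.\tag{5}$$

Thus $\Delta$ is the amount by which arbitrarily remote observations can lower the prediction error (1).

In Section 2 we show that $\limsup|V_n-V|$ is a.s. at most $\Delta$ times a constant depending only on $d$. In particular $V_n\to V$ a.s. for every absolutely regular sequence. The independent case, which is the question left open in [9], is easy, since inequality (9) below reduces it to bounded $Y$. The difficulty lies in the dependence. Without a rate the usual summable error bounds are unavailable, and the neighbors of a point depend on later observations, which may themselves depend on its response.

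Section 3 treats $\sigma_n^2$ with $o(n)$ cells in each ball. It gives, among other things, strong $L_1$-consistency for absolutely regular sequences with bounded $Y$. Section 4 shows that absolute regularity cannot be replaced by strong mixing, and that the future cannot be omitted from (4).

## 2 Residual Variance Estimation

Throughout the paper $\mathbf E\{Y^2\}<\infty$, distances are Euclidean, and

$$\mathbf P\{\|X_i-X_j\|=\|X_i-X_l\|\}=0\quad\text{for distinct } i,j,l.\tag{6}$$

In particular the $X_i$ are a.s. distinct. As in [9], (6) can be enforced by appending to the $X_i$ independent uniform coordinates, used only in the search for neighbors. This leaves $m,\sigma^2,V,\Delta$ unchanged and does not affect the other hypotheses or the proofs in Sections 2 and 3.

Let $N[i,k]$ be the index of the $k$-th nearest neighbor of $X_i$ among the other points of $X_1,\dots,X_n$, and let $N[i,0]:=i$. We call $(N[i,0],N[i,1],N[i,2])$ the triple of $i$. The estimator is

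$$V_n:=\frac1n\sum_{i=1}^nW_{n,i},\qquad W_{n,i}:=(Y_i-Y_{N[i,1]})(Y_i-Y_{N[i,2]}).\tag{7}$$

Write $\mu_n$ for the empirical distribution of $X_1,\dots,X_n$. Let $\gamma_d$ be the least number of cones at the origin, of angular diameter less than $\pi/3$, that cover $\mathbb R^d$, and set $\kappa:=1+2\gamma_d$.

**Theorem 2.1** *For every stationary ergodic sequence satisfying (6) and $\mathbf E\{Y^2\}<\infty$,*

$$\limsup_{n\to\infty}|V_n-V|\le\kappa\Delta\quad a.s.$$

*In particular, $V_n\to V$ a.s. if $\mathbf E\{Y_0|\mathcal G\}=m(X_0)$.*

For a stationary sequence $(\xi_i)$, let $\beta(g)$ be the total variation distance (supremum over events) between the joint law of $(\xi_i)_{i\le0}$ and $(\xi_i)_{i\ge g}$ and the product of their laws. The sequence is absolutely regular if $\beta(g)\to0$.

**Corollary 2.2** *Assume (6), $\mathbf E\{Y^2\}<\infty$, and one of the following conditions.*

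*a) $((X_i,Y_i))$ is stationary and absolutely regular.*

*b) $(X_i)$ is stationary and ergodic, and $Y_i=\psi(X_i,\zeta_i)$ with $\psi$ measurable. Here $(\zeta_i)$ is stationary and independent of $(X_i)$, and $\bigcap_g\sigma(\zeta_i,\ |i|>g)$ is trivial.*

*Then the sequence is ergodic,*

$$\mathbf E\{\varphi(X_0,Y_0)|\mathcal G\}=\mathbf E\{\varphi(X_0,Y_0)|X_0\}\quad\text{whenever }\varphi(X_0,Y_0)\text{ is integrable},\tag{8}$$

*and $V_n\to V$ a.s.*

Case a) includes regression on lagged values of a function of any stationary aperiodic Harris recurrent Markov chain (see [1], Section 3). The number of lags is arbitrary, and the errors may be correlated. In case b) the design may be generated by a deterministic dynamical system.

The proof rests on four lemmas. The first is Stone's cone lemma (see [10], Corollary 6.1), which is purely geometric.

**Lemma 2.3** *In a finite subset of $\mathbb R^d$ without distance ties, each point is among the $k$ nearest neighbors of at most $k\gamma_d$ other points. Hence each index occurs in at most $\kappa$ triples, and*

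$$\sum_{i=1}^n\sum_{a=0}^2z_{N[i,a]}\le\kappa\sum_{j=1}^nz_j\qquad(z_1,\dots,z_n\ge0).\tag{9}$$

The second lemma says that neighbors are usually close in space and far apart in time.

**Lemma 2.4** *a) For $f\in L_2(\mu)$ and $a\in\{1,2\}$,*

$$\frac1n\sum_{i=1}^n|f(X_i)-f(X_{N[i,a]})|^2\to0\quad a.s.$$

*b) Fix $G\in\mathbb N$ and put $B_i:=\{N[i,0],\dots,N[i,2G+2]\}$. Call $j\le n$ exceptional if some $B_i$ contains both $j$ and an index $l$ with $0<|l-j|\le G$. Then a.s. the number of exceptional indices is $o(n)$.*

**Proof** Fix $k\in\mathbb N$ and $\delta>0$, and call $i$ isolated if $\|X_i-X_{N[i,k]}\|>\delta$. Cover a ball $S$ by $J$ sets of diameter at most $\delta$. If such a set contains a point with isolated index, it contains at most $k$ sample points. So there are at most $kJ+n\mu_n(S^c)$ isolated indices. By the ergodic theorem and $S\uparrow\mathbb R^d$, their number is $o(n)$ a.s.

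This proves a) for continuous functions $\tilde f$ with compact support. For general $f$, (9) and the ergodic theorem bound the limit superior by $3(1+\kappa)\int|f-\tilde f|^2d\mu$, which can be made arbitrarily small.

For b) take $k=2G+2$. An exceptional $j$ either belongs to $B_i$ for an isolated $i$, or satisfies $\min_{0<|l-j|\le G}\|X_l-X_j\|\le2\delta$. The first case accounts for $o(n)$ indices. The relative frequency of the second converges a.s. to its probability, which tends to zero with $\delta$ because the $X_i$ are distinct. ■

The next lemma takes the place of the McDiarmid and Efron–Stein inequalities in [9]. The use of conditional centering and bounded differences under an exponential weight is an idea from Chatterjee [2]. Here the weights are normalized jointly over the sample sizes, so that no rate is needed for the remainder $R_n$.

**Lemma 2.5** *Let $\mathcal H_1,\mathcal H_2,\dots$ be arbitrary sub-$\sigma$-fields and $c<\infty$. For $n\ge n_0$ let*

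$$F_n=R_n+\frac1n\sum_{j=1}^nZ_{n,j},\qquad |F_n|\le c,\quad |Z_{n,j}|\le c,\quad \mathbf E\{Z_{n,j}|\mathcal H_j\}=0.$$

*Suppose that for all $n\ge n_0$ and $j\ge1$ there is an $\mathcal H_j$-measurable $F_n^{(j)}$ with $|F_n-F_n^{(j)}|\le c/n$ a.s. If $\limsup R_n\le\lambda$ a.s. for a constant $\lambda$, then $\limsup F_n\le\lambda$ a.s.*

**Proof** After subtracting $\lambda$ and enlarging $c$, we may assume $\lambda=0$. Fix $\epsilon>0$ and $n_0\le M\le M'$. For $M\le n\le M'$ put

$$w_n:=n^{-2}e^{\sqrt n(F_n-\epsilon)},\qquad p_n:=\frac{w_n}{1+\sum_{l=M}^{M'}w_l}.$$

Define $p_n^{(j)}$ in the same way, with every $F_l$ replaced by $F_l^{(j)}$. Each exponent changes by at most $c/\sqrt M$, so

$$|p_n-p_n^{(j)}|\le\tau_Mp_n,\qquad\tau_M:=e^{2c/\sqrt M}-1.$$

Since $\mathbf E\{p_n^{(j)}Z_{n,j}\}=0$, we get $\mathbf E\{p_nZ_{n,j}\}\le c\tau_M\mathbf Ep_n$. As $\sum p_n\le1$, this gives

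$$\mathbf E\sum_{n=M}^{M'}p_nF_n\le\mathbf E\sup_{n\ge M}R_n^++c\tau_M.$$

On the other hand, $F_n<\epsilon$ implies $p_n\le n^{-2}$, and therefore

$$\sum_{n=M}^{M'}p_nF_n\ge\epsilon\sum_{n=M}^{M'}p_n-(c+\epsilon)\sum_{n\ge M}n^{-2}.$$

On the event $\{\limsup F_n>\epsilon\}$ the $w_n$ are unbounded, so $\sum_{n=M}^{M'}p_n\to1$ as $M'\to\infty$. By Fatou's lemma,

$$\epsilon\,\mathbf P\{\limsup F_n>\epsilon\}\le\mathbf E\sup_{n\ge M}R_n^++c\tau_M+(c+\epsilon)\sum_{n\ge M}n^{-2}.$$

The right-hand side tends to zero as $M\to\infty$, the first term by bounded convergence. ■

We state the last lemma for partitions, so that it also serves in Section 3. Let $\mathcal P_n$ be nonrandom, finite or countable Borel partitions of $\mathbb R^d$ with

$$\#\{A\in\mathcal P_n:A\cap S\ne\emptyset\}=o(n)\quad\text{for each ball }S,\tag{10}$$

and let $A_n(x)$ be the cell containing $x$. By a functional we mean a sequence $u_i=\phi(((X_{i+l},Y_{i+l}))_{l\in\mathbb Z})$, $i\in\mathbb Z$, with $\phi$ real and measurable. It is local if $\phi$ depends on finitely many coordinates. We write $\|u\|_p$ for the $L_p$-norm of $u_0$. Bounded local functionals are dense for $p=1,2$.

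**Lemma 2.6** *Assume (10), and let $a,b\in\{0,1,2\}$ be different. Let $u,v$ be functionals with $\mathbf E\{u_0|\mathcal G\}=0$. Suppose that both are square integrable, or that $u$ is integrable and $v\equiv1$. Then*

$$\Lambda_n(u,v):=\frac1n\sum_{A\in\mathcal P_n}\Big|\sum_{i=1}^nu_{N[i,a]}\,v_{N[i,b]}\,1_A(X_i)\Big|\to0\quad a.s.$$

**Proof** In the first step we reduce to bounded local functionals. $\Lambda_n$ is subadditive in each argument. For arbitrary functionals, (9) and the ergodic theorem give

$$\limsup\Lambda_n(u,v)\le\kappa\min\{\|u\|_2\|v\|_2,\ \|u\|_1\|v\|_\infty\}\quad a.s.\tag{11}$$

By the first of these bounds we may assume that $v$ is bounded and local, and then that $|v|\le1$. We shall show that every bounded local $u$, centered or not, satisfies

$$\limsup\Lambda_n(u,v)\le\kappa\,\mathbf E|\mathbf E\{u_0|\mathcal G\}|\quad a.s.\tag{12}$$

For $u$ as in the lemma and any bounded local $\tilde u$, (11) and (12) then give $\limsup\Lambda_n(u,v)\le2\kappa\|u-\tilde u\|_1$, and the assertion follows.

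In the second step we smooth the absolute value. Let $|u|,|v|\le1$, and let $u_0,v_0$ depend only on the observations with indices in $[-K,K]$. Fix $g,L\in\mathbb N$, and put $G:=g+K$,

$$\mathcal H_j:=\sigma\big(X_j;\ (X_l,Y_l),\ |l-j|>g\big),$$

$$\chi(s):=\frac{s}{\max\{|s|,L\}},\qquad\Psi(s):=s\chi(s).\tag{13}$$

Then $|\chi|\le1$ and $0\le|s|-\Psi(s)\le L$. The Lipschitz constants of $\chi$ and $\Psi$ are $1/L$ and $2$. For $n\ge2G+4$ let $T_A$ be the inner sum in $\Lambda_n(u,v)$, and set

$$F_n:=\frac1n\sum_{A\in\mathcal P_n}\Psi(T_A).$$

For each ball $S$, at most $o(n)+n\mu_n(S^c)$ cells contain a sample point. So the number of such cells is $o(n)$ a.s., and $\Lambda_n(u,v)-F_n\to0$ a.s.

For $j\ge1$ let $T_A^{(j)}$ be the sum $T_A$ computed, neighbors included, from the subsample with indices $\{l\in\{1,\dots,n\}:|l-j|>G\}$. It is $\mathcal H_j$-measurable. A summand changes or disappears only if its triple contains a removed index. By Lemma 2.3,

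$$\sum_A|T_A-T_A^{(j)}|\le c_1:=2\kappa(2G+1).\tag{14}$$

Thus $F_n^{(j)}:=n^{-1}\sum_A\Psi(T_A^{(j)})$ satisfies $|F_n-F_n^{(j)}|\le2c_1/n$.

In the third step we decompose $F_n$ as in Lemma 2.5. Collecting the terms with the factor $u_j$ gives

$$F_n=\frac1n\sum_{j=1}^nu_jh_j,\qquad h_j:=\sum_{i:\,N[i,a]=j}\chi(T_{A_n(X_i)})\,v_{N[i,b]}.$$

Let $I_j$ arise from $\{1,\dots,n\}$ by removing the indices $l$ with $0<|l-j|\le G$, so that $j$ is kept. Denote the neighbor indices within $I_j$ by $N'$, and put

$$h_j':=\sum_{i\in I_j:\,N'[i,a]=j}\chi(T^{(j)}_{A_n(X_i)})\,v_{N'[i,b]}.$$

Both sums have at most $\kappa$ terms. The points $X_i$, $i\in I_j$, are $\mathcal H_j$-measurable. Because $a\ne b$, each index $N'[i,b]$ in $h_j'$ differs from $j$, and hence differs from it by more than $G$. Therefore $h_j'$ is $\mathcal H_j$-measurable.

Suppose that $j$ is not exceptional in the sense of Lemma 2.4b. At most $2G$ indices were removed, so in either sample the triple of an index $i$ lies in $B_i$. If that triple contains $j$, then $B_i$ contains no removed index. Hence the triples containing $j$ are the same in both samples, and (14) gives $|h_j-h_j'|\le\kappa c_1/L$.

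Now take $Z_{n,j}:=(u_j-\mathbf E\{u_j|\mathcal H_j\})h_j'$. The remainder is

$$R_n=\frac1n\sum_{j=1}^nu_j(h_j-h_j')+\frac1n\sum_{j=1}^n\mathbf E\{u_j|\mathcal H_j\}h_j'.$$

By Lemma 2.4b and the ergodic theorem for the functional $|\mathbf E\{u_j|\mathcal H_j\}|$,

$$\limsup R_n\le\kappa c_1/L+\kappa\,\mathbf E|\mathbf E\{u_0|\mathcal G_g\}|\quad a.s.$$

Lemma 2.5 transfers this bound to $F_n$, and hence to $\Lambda_n(u,v)$. Let first $L\to\infty$ and then $g\to\infty$. The reverse martingale convergence theorem yields (12). ■

**Proof of Theorem 2.1** In the first step we remove the regression function. Put $r_i:=Y_i-m(X_i)$ and

$$W_{n,i}^*:=(r_i-r_{N[i,1]})(r_i-r_{N[i,2]})=r_i^2-r_ir_{N[i,1]}-r_ir_{N[i,2]}+r_{N[i,1]}r_{N[i,2]}.$$

By (9) and the ergodic theorem, the averages $n^{-1}\sum_i(r_i-r_{N[i,a]})^2$ are a.s. bounded. Lemma 2.4a with $f=m$ and the Cauchy–Schwarz inequality therefore give

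$$\frac1n\sum_{i=1}^n|W_{n,i}-W_{n,i}^*|\to0\quad a.s.\tag{15}$$

Also $n^{-1}\sum_ir_i^2\to V$ a.s.

In the second step we treat the mixed products. Write $r=s+u$, where the functionals $s$ and $u$ are given by

$$s_0=\mathbf E\{Y_0|\mathcal G\}-m(X_0),\qquad u_0=Y_0-\mathbf E\{Y_0|\mathcal G\}.$$

Then $r_jr_l=s_js_l+u_jr_l+u_ls_j$. By Lemma 2.6 with $\mathcal P_n=\{\mathbb R^d\}$, the averages of all terms containing $u$ tend to zero a.s. Since $|xy|+|xz|+|yz|\le x^2+y^2+z^2$, (9) and the ergodic theorem give

$$\limsup|V_n-V|\le\limsup\frac1n\sum_{i=1}^n\sum_{a=0}^2s_{N[i,a]}^2\le\kappa\,\mathbf E\{s_0^2\}=\kappa\Delta\quad a.s.\qquad■$$

**Proof of Corollary 2.2** An absolutely regular sequence is mixing, hence ergodic. In case b), $(\zeta_i)$ is mixing, so its product with an ergodic sequence is ergodic. Since (8) implies $\Delta=0$, it remains to prove (8), and it suffices to do so for a class of functions whose linear span is dense in $L_1$.

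a) Consider $((X_i,Y_i))_{i<-g}$, $(X_0,Y_0)$ and $((X_i,Y_i))_{i>g}$. Their joint law is within $2\beta(g)$ of the product of their laws. The joint law of the first and third is within $\beta(g)$ of the corresponding product. With $\Xi:=((X_i,Y_i))_{|i|>g}$, it follows that

$$\big\|\mathbf P_{((X_0,Y_0),\Xi)}-\mathbf P_{(X_0,Y_0)}\otimes\mathbf P_\Xi\big\|_{TV}\le3\beta(g).\tag{16}$$

Let $\varphi$ be bounded, $e:=\varphi(X_0,Y_0)-\mathbf E\{\varphi(X_0,Y_0)|X_0\}$ and $H\in\mathcal G$. The indicator $1_H$ is a function of $(X_0,\Xi)$, so $e1_H$ has mean zero under the product law in (16). Hence $|\mathbf E\{e1_H\}|\le6\|e\|_\infty\beta(g)\to0$.

b) Consider products $f(X_0)h(\zeta_0)$ with $f,h$ bounded. The conditional expectation of such a product, given all $X_i$ and the $\zeta_i$ with $|i|>g$, is $f(X_0)\mathbf E\{h(\zeta_0)|\zeta_i,\ |i|>g\}$. This converges in $L_1$ to $f(X_0)\mathbf Eh(\zeta_0)$. The conditioning $\sigma$-fields contain $\mathcal G$, and $\mathcal G$ contains $\sigma(X_0)$. So (8) follows. ■

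## 3 Local Variance Estimation: Strong Consistency

The estimator of $\sigma^2$ introduced in [9] averages the summands of (7) over a cell:

$$\sigma_n^2(x):=\frac{\sum_{i=1}^nW_{n,i}1_{A_n(x)}(X_i)}{\sum_{i=1}^n1_{A_n(x)}(X_i)}\qquad(0/0:=0).\tag{17}$$

**Theorem 3.1** *Let the sequence be stationary and ergodic, with (6), $\mathbf E\{Y^2\}<\infty$ and*

$$\mathbf E\{Y_0^k|\mathcal G\}=\mathbf E\{Y_0^k|X_0\},\qquad k=1,2.\tag{18}$$

*Let the partitions satisfy (10) and*

$$\max_{A\in\mathcal P_n:\,A\cap S\ne\emptyset}\operatorname{diam}A\to0\quad\text{for each ball }S.\tag{19}$$

*a) Then $\int|\sigma_n^2-\sigma^2|\,d\mu_n\to0$ a.s.*

*b) If in addition $(X_i)$ is absolutely regular, then $\int\min\{1,|\sigma_n^2-\sigma^2|\}\,d\mu\to0$ a.s. If moreover $Y$ is bounded, then*

$$\int|\sigma_n^2(x)-\sigma^2(x)|\,\mu(dx)\to0\quad a.s.$$

Condition (18) holds in both cases of Corollary 2.2. In particular, both parts apply when $((X_i,Y_i))$ is absolutely regular, and part b) contains Theorem 3.1 of [9].

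In part b) the order $o(n)$ in (10) cannot be relaxed to $O(n)$, even for independent data. If $X$ is uniform on $[0,1]$, $\sigma^2\equiv1$, and $[0,1]$ is cut into $\lceil cn\rceil$ equal cells, then the expected mass of the empty cells tends to $e^{-1/c}$.

To pass from $\mu_n$ to $\mu$ we need the following lemma. For a related result on empirical block distributions, see [15].

**Lemma 3.2** *If $(X_i)$ is absolutely regular and (10) holds, then $\sum_{A\in\mathcal P_n}|\mu_n(A)-\mu(A)|\to0$ a.s.*

**Proof** The cells that miss a ball $S$ contribute at most $\mu_n(S^c)+\mu(S^c)$. So we may restrict all sums to the $o(n)$ cells that meet $S$. With $\chi,\Psi$ from (13), put

$$T_A:=\sum_{i=1}^n(1_A(X_i)-\mu(A)),\qquad f:=\sum_A\chi(T_A)1_A,$$

$$F_n:=\frac1n\sum_A\Psi(T_A)=\frac1n\sum_{j=1}^n\Big(f(X_j)-\int f\,d\mu\Big).$$

Then $F_n-\sum_A|\mu_n(A)-\mu(A)|\to0$.

Let $\mathcal H_j:=\sigma(X_l,\ |l-j|>g)$, and let $\nu_j$ be the conditional law of $X_j$ given $\mathcal H_j$. Define $T_A^{(j)}$ by omitting from $T_A$ the terms with $|i-j|\le g$. Put $f^{(j)}:=\sum_A\chi(T_A^{(j)})1_A$ and $F_n^{(j)}:=n^{-1}\sum_A\Psi(T_A^{(j)})$. Then

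$$|F_n-F_n^{(j)}|\le4(2g+1)/n,\qquad\sup|f-f^{(j)}|\le(2g+1)/L.$$

We apply Lemma 2.5 with $Z_{n,j}:=f^{(j)}(X_j)-\int f^{(j)}d\nu_j$. The remainder satisfies

$$R_n\le\frac{2(2g+1)}L+\frac2n\sum_{j=1}^n\|\nu_j-\mu\|_{TV}.$$

By (16) for the sequence $(X_i)$, we have $\mathbf E\|\nu_0-\mu\|_{TV}\le3\beta(g)$. The ergodic theorem and Lemma 2.5 give $\limsup F_n\le2(2g+1)/L+6\beta(g)$ a.s. Let $L\to\infty$ and then $g\to\infty$. ■

**Proof of Theorem 3.1** In the first step we show

$$\Gamma_n:=\frac1n\sum_{A\in\mathcal P_n}\Big|\sum_{i=1}^n(W_{n,i}-\sigma^2(X_i))1_A(X_i)\Big|\to0\quad a.s.\tag{20}$$

By (15) we may replace $W_{n,i}$ by $W_{n,i}^*$. By (18), both $r_0$ and $r_0^2-\sigma^2(X_0)$ have conditional mean zero given $\mathcal G$. Lemma 2.6 with $u=v=r$ handles the three mixed products. The same lemma with $u_i=r_i^2-\sigma^2(X_i)$, $v\equiv1$ and $a=0$ handles the rest.

In the second step fix $\epsilon>0$ and a continuous $f$ with compact support such that $\int|\sigma^2-f|\,d\mu\le\epsilon$. On each cell of $\mathcal P_n$ let $f_n$ be constant and equal to one of the values of $f$ there. By (19), $\sup|f_n-f|\to0$. We have

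$$\int|\sigma_n^2-f_n|\,d\mu_n=\frac1n\sum_A\Big|\sum_{i=1}^n(W_{n,i}-f_n(X_i))1_A(X_i)\Big|\le\Gamma_n+\int|\sigma^2-f_n|\,d\mu_n.$$

By (20) and the ergodic theorem, the right-hand side has limit superior at most $\epsilon$ a.s. So the limit superior in a) is at most $2\epsilon$.

For b), note that $\min\{1,|\sigma_n^2-f_n|\}$ is bounded and constant on cells. By Lemma 3.2, its integrals with respect to $\mu$ and $\mu_n$ differ by $o(1)$ a.s. Hence

$$\limsup\int\min\{1,|\sigma_n^2-\sigma^2|\}\,d\mu\le2\epsilon\quad a.s.$$

If $Y$ is bounded, then $|\sigma_n^2-\sigma^2|$ is uniformly bounded, and the last assertion follows. ■

## 4 Limits of Consistency

For a stationary sequence $(\xi_i)$, let $\rho(g)$ be the maximal correlation between square integrable functions of $(\xi_i)_{i\le0}$ and of $(\xi_i)_{i\ge g}$. The sequence is $\rho$-mixing if $\rho(g)\to0$, and it is then strongly mixing. The examples below satisfy (6) as they stand, and $V_n$ is computed without an appended coordinate.

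**Theorem 4.1** *There are stationary ergodic sequences satisfying (6), with $X_t\in[0,1]$, with the $Y_t$ independent and uniform on $\{-1,1\}$, and with $Y_t$ independent of $X_t$, so that $V=1$, that behave as follows.*

*a) For any given $\rho_0>0$, there is such a sequence that is $\rho$-mixing with $\rho(1)\le\rho_0$ and has $V_{n_k}\to0$ a.s. along a nonrandom subsequence.*

*b) There is such a sequence in which each $Y_t$ is independent of $\sigma(X_t;\ (X_s,Y_s),\ s<t)$, and $V_{n_k}\to7/8$ a.s. along a nonrandom subsequence.*

Since $\int\sigma_n^2\,d\mu_n=V_n$, the conclusion of Theorem 3.1a also fails in both examples, whatever the partitions.

We use the Csáki–Fischer theorem (see [1], Section 5), a standard tool in the construction of mixing sequences. It states that if the $\sigma$-fields $\mathcal A_k\vee\mathcal B_k$, $k\ge1$, are independent, then the maximal correlation between $\bigvee_k\mathcal A_k$ and $\bigvee_k\mathcal B_k$ is the supremum of those between $\mathcal A_k$ and $\mathcal B_k$.

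The building block for a) is a renewal sequence whose points form large clusters, although past and future are almost uncorrelated. The connection between that correlation and Hankel forms is classical; compare [12].

**Lemma 4.2** *Let $0<q<1$, $b\in\mathbb N$, $Q\ge2b$ and $H_b:=\sum_{t=1}^b1/t$. Let $I(t)$, $t\in\mathbb Z$, indicate the renewals of the stationary renewal process with gap distribution*

$$f(t)=(1-q)\frac{1_{\{t\le b\}}}{tH_b}+\frac qQ\Big(1-\frac1Q\Big)^{t-1},\qquad t\ge1.$$

*Then $p:=\mathbf P\{I(0)=1\}\le1/(qQ)$, the sequence $I$ is $\rho$-mixing, and*

$$\rho(1)\le\frac{2\pi}{qH_b}+\frac b{qQ}.$$

**Proof** The mean gap $1/p$ is at least $qQ$. The sequence is a function of a finite irreducible aperiodic Markov chain, and so it is $\rho$-mixing. The states of this chain are "renewal", the remaining time in a gap of the first type, and "inside a geometric gap".

Let $-A$ be the last renewal time $\le0$ and $B$ the first one $\ge1$. The earlier gaps, the later gaps and $(A,B)$ are independent. Thus $\rho(1)$ is the maximal correlation of $A$ and $B$. Their joint law is

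$$\mathbf P\{A=s,B=t\}=pf(s+t),\qquad s\ge0,\ t\ge1.$$

According to the two terms of $f$, write this law as $\theta\nu+(1-\theta)\nu'$ with probability measures $\nu,\nu'$. Then $\nu'$ is a product measure and $\theta/(1-\theta)\le b/(qQ)$.

Let $x(A)$ and $y(B)$ have mean zero and variance one. For $s<b$ and $t\le b$, both $\mathbf P\{A=s\}$ and $\mathbf P\{B=t\}$ are at least $pq(1-1/Q)^b\ge pq/2$. By Hilbert's inequality,

$$\theta\int|xy|\,d\nu\le\frac p{H_b}\sum_{s=0}^{b-1}\sum_{t=1}^b\frac{|x(s)y(t)|}{s+t}\le\frac{p\pi}{H_b}\cdot\frac2{pq}=\frac{2\pi}{qH_b}.$$

Further, $(1-\theta)|\int x\,d\nu'|=\theta|\int x\,d\nu|\le\sqrt\theta$, and the same holds for $y$. Therefore $(1-\theta)|\int xy\,d\nu'|\le\theta/(1-\theta)$. ■

**Proof of Theorem 4.1** In the first step we describe the form common to both examples. Take independent fair signs $Y_t$ and independent fair bits $U_k(t)\in\{0,1\}$, $k\ge1$, $t\in\mathbb Z$. We shall define digits $D_k(t)\in\{0,\dots,M_k\}$ recursively in $k$, and put

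$$X_t:=\sum_{k\ge1}c_k\Big(D_k(t)+\frac{U_k(t)}{10}\Big),\qquad c_0:=1,\quad c_k:=\frac{c_{k-1}}{100(M_k+1)}.\tag{21}$$

The terms after the $k$-th add up to at most $c_k/99$. Call $P_k(t):=(D_l(t),U_l(t))_{l<k}$ the prefix at level $k$. It takes finitely many values.

Points with equal prefix have distance at most $c_{k-1}/99$, and points with different prefixes have distance at least $c_{k-1}(1/10-1/99)$. For equal prefixes, $|X_s-X_t|/c_k$ differs from $|D_k(s)-D_k(t)|$ by less than $1/2$. This gives the following rule.

(R) Seen from $X_t$, all points with the same prefix are closer than all other points. Among the former, a smaller value of $|D_k(s)-D_k(t)|$ means a smaller distance.

A tie means $X_j=X_l$ or $X_j+X_l=2X_i$. Because $2/99<1/10$, such a relation must hold term by term in (21). This forces $U_k(j)=U_k(l)$ for all $k$, so (6) holds.

In the second step we prove a). Suppose that the levels below $k$ have been constructed, and that $T(t):=(P_k(t),Y_t)$ is $\rho$-mixing with coefficients $\rho_T$. Let $\mathcal T$ be the set of values that $T(0)$ takes with positive probability. Put

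$$\epsilon:=2^{-k},\qquad\omega:=\epsilon^2\min_{\tau\in\mathcal T}\mathbf P\{T(0)=\tau\}.$$

Choose an integer $K\ge4/\omega$ and $0<\eta\le\rho_02^{-k}$ with

$$\frac1K\Big(1+2\sum_{h=1}^K\rho_T(h)\Big)+\eta\le\frac{\epsilon\omega^3}4.\tag{22}$$

Then choose, in this order:

- $q:=\epsilon/K$;
- $b$ with $2\pi/(qH_b)\le\eta/2$;
- $n=n_k>n_{k-1}$ with $Kb\le\epsilon n$, where $n_0:=2$;
- $Q\ge2b$ with $b/(qQ)\le\eta/2$ and $n\,\#\mathcal T/(qQ)\le\epsilon$.

The sequence of Lemma 4.2 now has $\rho(1)\le\eta$ and $np\,\#\mathcal T\le\epsilon$. Put $M_k:=\lceil p^{-1}\log(1/\epsilon)\rceil$. Take copies $I_{\tau,l}$ of that sequence, for $\tau\in\mathcal T$ and $1\le l\le M_k$, independent of each other and of all variables introduced so far. Define

$$D_k(t):=\min\{l:I_{T(t),l}(t)=1\},$$

with $D_k(t):=0$ if there is no such $l$.

By the Csáki–Fischer theorem, $(P_{k+1}(t),Y_t)$ is again $\rho$-mixing, so the recursion can continue. The same theorem bounds $\rho(g)$ for $((X_t,Y_t))$ by the supremum over $k$ of the coefficients of the level $k$ renewal sequences. Each of these tends to zero as $g\to\infty$ and is at most $\rho_02^{-k}$. Hence $((X_t,Y_t))$ is $\rho$-mixing with $\rho(1)\le\rho_0$. The conditional law of $D_k(t)$ given $T(t)=\tau$ does not depend on $\tau$. So for fixed $t$ the variables $Y_t,D_1(t),U_1(t),D_2(t),\dots$ are independent, and $Y_t$ is independent of $X_t$.

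We now bound $\mathbf E|V_n|$ for $n=n_k$. Fix $1\le t\le n-Kb$. We have $\mathbf P\{D_k(t)=0\}=(1-p)^{M_k}\le\epsilon$. For fixed $\tau\in\mathcal T$ and $1\le l\le M_k$ consider the events

$$C(s):=\{T(s)=\tau,\ I_{\tau,l'}(s)=0\text{ for all }l'<l\}.$$

They are jointly independent of $I_{\tau,l}$. Their probability is at least $\omega$, since $(1-p)^{M_k-1}\ge\epsilon^2$. Their correlation at lag $h$ is at most $\max\{\rho_T(h),\eta\}$. By (22) and Chebyshev's inequality, for any $K$ distinct times the probability that fewer than two of these events occur is at most $\epsilon\omega$. Conditionally on $C(t)$ it is at most $\epsilon$.

Now condition on $\{T(t)=\tau,D_k(t)=l\}=C(t)\cap\{I_{\tau,l}(t)=1\}$. Each of the following statements fails with conditional probability at most $\epsilon$:

- the next $K$ gaps of $I_{\tau,l}$ are all at most $b$;
- $C(s)$ occurs at two or more of the next $K$ renewal times of $I_{\tau,l}$;
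- no $I_{\tau',l}$ with $\tau'\ne\tau$ has a renewal in $[1,n]$.

If all three hold, at least two other indices in $[1,n]$ share the prefix and the digit $D_k$ with $t$, and every such index $s$ has $Y_s=Y_t$. By (R), $W_{n,t}=0$. Since $|W_{n,t}|\le4$ and $Kb\le\epsilon n$, we obtain $\mathbf E|V_{n_k}|\le20\cdot2^{-k}$. This proves a).

In the third step we prove b). At level $k$ introduce two new independent i.i.d. sequences: markers, present at each time with probability $q>0$, and labels $L(t)$, uniform on $\{0,\dots,M\}$. Each marker starts a new epoch. Within each epoch, and separately for each value of the prefix, split the times with that prefix into consecutive groups of four. The last group may be incomplete.

For a group $t_1<t_2<t_3<t_4$, let $D_k(t_i)-100L(t_1)$, $i=1,\dots,4$, be

$$0,\ 4,\ 10,\ 30\quad\text{if }Y_{t_1}=Y_{t_3},\qquad\qquad 0,\ 4,\ 10,\ 1\quad\text{if }Y_{t_1}\ne Y_{t_3}.$$

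Incomplete groups use the initial values of these lists, and $M_k:=100M+30$. By induction on the level, $X_t$ is a function of the auxiliary variables and of the $Y_s$ with $s<t$, in a way that commutes with shifts. So the sequence is stationary and ergodic and has the stated independence property.

The grouping is independent of the labels of level $k$. Hence, with probability at least $1-n^2/M$, the groups meeting $[1,n]$ have distinct labels $L(t_1)$. In that case (R) determines the triples of every complete group inside $[1,n]$. In terms of positions within the group they are

$$(1,2,3),\ (2,1,3),\ (3,2,1),\ (4,3,2)\qquad\text{if }Y_{t_1}=Y_{t_3},$$

$$(1,4,2),\ (2,4,1),\ (3,2,4),\ (4,1,2)\qquad\text{otherwise}.$$

With $y_i=Y_{t_i}$, the contribution of the group to $nV_n$ is therefore

$$\Phi(y)=\begin{cases}3-y_1y_2-y_2y_4-y_3y_4,&y_1=y_3,\\ 4,&y_1\ne y_3.\end{cases}$$

The mean of $\Phi$ over $\{-1,1\}^4$ is $7/2$. Expanding $\Phi$ in products of signs gives

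$$\Phi(y)=\frac72+\sum_{i=1}^4y_i\,\phi_i(y_1,\dots,y_{i-1})$$

with fixed functions $\phi_i$. If $t$ is the $i$-th member of its group, let $\Theta_t$ be the value of $\phi_i$ at the earlier responses of the group. Then the $Y_t\Theta_t$ are bounded martingale differences.

Let $J$ be the number of values of the prefix. The expected number of $t\in[1,n]$ that are not in a complete group inside $[1,n]$ is at most $3J(2+qn)$. Consequently, with an absolute constant $c$,

$$\mathbf E\Big|V_n-\frac78\Big|\le c\Big(n^{-1/2}+J\Big(q+\frac2n\Big)+\frac{n^2}M\Big).$$

Choose first $q$, then $n=n_k>n_{k-1}$, and then $M$, so that the right-hand side is at most $2^{-k}$. This proves b). ■

## References

[1] R.C. Bradley, *Basic properties of strong mixing conditions. A survey and some open questions*, Probability Surveys **2** (2005), 107–144.

[2] S. Chatterjee, *Stein's method for concentration inequalities*, Probability Theory and Related Fields **138** (2007), 305–321.

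[3] N. Deb, P. Ghosal, and B. Sen, *Measuring association on topological spaces using kernels and geometric graphs*, arXiv:2010.01768 (2020).

[4] L. Devroye, P.G. Ferrario, L. Györfi, and H. Walk, *Strong universal consistent estimate of the minimum mean squared error*, in Empirical Inference, Springer, Heidelberg, 2013, 143–160.

[5] L. Devroye, L. Györfi, G. Lugosi, and H. Walk, *A nearest neighbor estimate of the residual variance*, Electronic Journal of Statistics **12** (2018), 1752–1778.

[6] D. Evans, *Estimating the variance of multiplicative noise*, AIP Conference Proceedings **780** (2005), 99–102.

[7] D. Evans and A.J. Jones, *Non-parametric estimation of residual moments and covariance*, Proceedings of the Royal Society A **464** (2008), 2831–2846.

[8] J. Fan and Q. Yao, *Efficient estimation of conditional variance functions in stochastic regression*, Biometrika **85** (1998), 645–660.

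[9] P.G. Ferrario and H. Walk, *Nonparametric partitioning estimation of residual and local variance based on first and second nearest neighbors*, Preprint 2011/022, Fachbereich Mathematik, Universität Stuttgart, 2011.

[10] L. Györfi, M. Kohler, A. Krzyżak, and H. Walk, *A distribution-free theory of nonparametric regression*, Springer, New York, 2002.

[11] W. Härdle and A. Tsybakov, *Local polynomial estimators of the volatility function in nonparametric autoregression*, Journal of Econometrics **81** (1997), 223–242.

[12] H. Helson and D. Sarason, *Past and future*, Mathematica Scandinavica **21** (1967), 5–16.

[13] E. Liitiäinen, F. Corona, and A. Lendasse, *On nonparametric residual variance estimation*, Neural Processing Letters **28** (2008), 155–167.

[14] E. Liitiäinen, F. Corona, and A. Lendasse, *Residual variance estimation using a nearest neighbor statistic*, Journal of Multivariate Analysis **101** (2010), 811–823.

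[15] K. Marton and P.C. Shields, *Entropy and the consistent estimation of joint distributions*, Annals of Probability **22** (1994), 960–977.

[16] A.B. Nobel, *Limits to classification and regression estimation from ergodic processes*, Annals of Statistics **27** (1999), 262–273.

[17] A. Nobel and A. Dembo, *A note on uniform laws of averages for dependent processes*, Statistics & Probability Letters **17** (1993), 169–172.
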